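# Asymptotically Optimal Event-Level Privacy for Aggregated Smart Meter Series Using Rechargeable Energy-Storage Devices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Households can mask their consumption by charging and discharging batteries before their meter readings are summed. Laforet, Buchmann and Böhm proved $(\epsilon,\delta)$-differential privacy for one such sum. We protect the whole series of $T$ sums against any change of total size $\Delta$ in one household's consumption. The batteries are lossless, act independently, and never violate their capacity $C$ or rate limit $\tau$. For fixed $\epsilon$ and $\delta$, the smallest number of households for which this is possible is asymptotic to

$$N=\frac{\Delta^2}{\mu^2}\left(\frac1{\tau^2}+\frac{4\ln^2T}{\pi^2C^2}\right),$$

provided that $N/\ln(2T)\to\infty$ and $\max(T,C/\tau)\to\infty$. Here $\mu$ is the Gaussian privacy parameter of $(\epsilon,\delta)$. The lower bound covers strategies that know their own household's future consumption. We also give an explicit guarantee for finite clusters. For a single sum and $\Delta/\tau\to\infty$, a third of the households needed by Irwin-Hall charging asymptotically suffices.

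## 1. INTRODUCTION

A smart meter reports many times a day and stays in service for years. Its readings reveal when appliances run and when residents are at home. A battery can blur this information while the meter continues to report the energy actually bought.

Laforet, Buchmann and Böhm [20] analyze this idea in the following setting.

**Scenario.** *Each of $n$ households operates a battery with its own randomness. In every time interval, the central system learns the total energy that these households draw from the grid, and nothing else.*

Their Theorem 2 gives $(\epsilon,\delta)$-differential privacy when the charged amounts follow a generalized Irwin-Hall (GIH) distribution. It concerns one time interval and one family of distributions. The central system, however, sees all intervals, and this changes the problem.

**Example 1.** *An appliance uses $\Delta$ units of energy in interval $t$. Every running total of the consumption from $t$ onwards grows by $\Delta$. The batteries can distort a running total by at most $nC$, however much time passes. Each further reading therefore offers another noisy view of the same event.*

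We ask how many households are needed to protect such an event when the entire series is published. Our results are as follows.

- **An exact asymptotic answer (Theorems 1 and 2).** For fixed $\epsilon,\delta$, the answer is $(1+o(1))N$ whenever $N/\ln(2T)\to\infty$ and $\max(T,C/\tau)\to\infty$. Both conditions hold when $C,\tau,\Delta$ are fixed and $T\to\infty$.
- **A finite guarantee (Theorem 3).** A simpler strategy has explicit privacy parameters for every $T$, once $n$ exceeds a stated multiple of $\ln(2T)$.
- **Small clusters (Theorem 4).** For fixed $\epsilon<1$, small fixed $\delta$ and $2\tau\le C$, we determine the answer up to constant factors without the growth conditions. One term of this lower bound comes from [4].
- **A comparison with GIH charging (Proposition 1).** For one interval, $2\tau\le C$ and $\Delta/\tau\to\infty$, GIH noise with parameter $k$ needs asymptotically at least $3k$ times as many households as our noise. For fixed $C,\tau,\Delta$ and long series, the conditional GIH strategy of [20, Lemma 1] needs $\Omega(T)$ households, whereas $\Theta(\ln^2T)$ suffice.

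## 2. RELATED WORK

### 2.1 Differential Privacy from Distributed Noise

Ács and Castelluccia [1] split Laplace noise among meters. Their shares are unbounded, so batteries cannot produce them. Sums of bounded shares are used in the binomial mechanism [2, 11] and the Poisson binomial mechanism [7], which approach the behavior of Gaussian noise. Our gain for a single interval rests on the same idea. Those mechanisms do not have to keep the running total of each share bounded.

We use the exact privacy curve of Gaussian noise [5, 9]. Dong, Su and Zhang [10] connect Fisher information with Gaussian limits of privacy curves, and Farokhi and Sandberg [13] design constrained noise through Fisher information. Our Lemma 2 belongs to this line of work. Its differential inequality is a standard device from Gaussian isoperimetry.

### 2.2 Private Counting on Time Series

Publishing running totals is known as continual counting. Our layers descend from the tree mechanism [6, 12] and its wavelet version [24]. Assigning each participant to one layer is familiar from local privacy [8].

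Gaussian factorization mechanisms achieve standard deviation $(1+o(1))\Delta\ln T/(\pi\mu)$ per running total [14]. Henzinger et al. [18] have recently settled the second-order term of the factorization norm. Equating this deviation with $\sqrt nC/2$, the largest that $n$ independent load levels can have, suggests the second term of $N$. It proves neither direction. A load level has variance near $C^2/4$ only if the battery is mostly near empty or near full, which is far from Gaussian. Moreover, a lower bound must cover strategies that are not factorization mechanisms.

For the largest error over all running totals, Bairaktari, Dahl and Larsen [4] prove a lower bound of order $\ln^{3/2}T$; see also [17]. Our lower bound averages linear tests, an approach also described in [4]. The link between running totals and the Hilbert transform is classical [19].

### 2.3 Privacy from Batteries

Backes and Meiser [3] study capacity and throughput for one household, with a recharging method that consumes additional energy. Zhao et al. [26] and Zhang et al. [25] also treat one household, the latter under a relaxed definition when capacity is limited. Li, Khisti and Mahajan [21] minimize mutual information. The closest work on aggregated households is [20]. We know of no earlier matching bounds for a complete aggregated series under both battery constraints.

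## 3. FUNDAMENTALS

We first fix the model and then introduce the noise used by our strategies. All proofs are in the appendix.

### 3.1 System Model

Household $i$ has actual consumption $d_i\in[0,\Delta]^T$ and load levels $c_i(0),\dots,c_i(T)$. It charges $b_i(t)=c_i(t)-c_i(t-1)$ in interval $t$. A trajectory is *feasible* if always $0\le c_i(t)\le C$ and $|b_i(t)|\le\tau$. The central system receives

$$X(t)=\sum_{i=1}^n\bigl(d_i(t)+b_i(t)\bigr),\qquad t=1,\dots,T.$$

As in [20], storage is lossless and a household may feed energy into the grid.

A *charging strategy* maps $d_i$ to a distribution on feasible trajectories. Strategies are public, and households draw their trajectories independently. Strategies may differ between households, use future values of $d_i$, and choose secret initial levels. Those we construct are *oblivious*: they ignore $d_i$. They also start at the public level $C/2$.

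### 3.2 Group Noise

Random signs have the largest variance among variables in $[-1,1]$. Their sum lies on a lattice, though, and reveals any shift off that lattice. Three uniform summands remove this defect.

**Definition 1 (Group noise).** *A group of order $M\ge1$ has $M+2$ members, who draw independent shares. Three shares are uniform on $[-1,1]$, and the other $M-1$ are fair signs. Their sum $S$ is a group noise of order $M$.*

**Lemma 1.** *Let $r$ be the mean of $M$ independent fair signs. Given $r$, let $v$ have density $(1-|v|)(1-rv)$ on $[-1,1]$. Then $S=Mr+2v$ is distributed as a group noise of order $M$. The weight $W=r/(1-rv)$ satisfies*

$$\mathbb Ef'(S)=\mathbb E[Wf(S)]$$

*for every continuously differentiable $f$. Moreover, $\mathbb E[W\mid r]=r$ and $\mathbb E[W^2\mid r]\le r^2+0.4r^4$.*

## 4. ACHIEVING DIFFERENTIAL PRIVACY

We begin with what no strategy can do and then state the guarantees that match it.

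### 4.1 Limits for Every Strategy

**Definition 2 (Privacy of the series).** *Two data sets are neighbors if they differ in one household $i$ only, with $\|d_i-d_i'\|_1\le\Delta$. The series is $(\epsilon,\delta)$-private if the outputs $X,X'$ of any two neighbors satisfy*

$$P(X'\in F)\le e^\epsilon P(X\in F)+\delta$$

*for all Borel sets $F\subseteq\mathbb R^T$. We write $n^*$ for the least $n$ for which some strategies achieve this.*

This is event-level privacy. It covers a household's whole consumption in any one interval, or an activity of total energy $\Delta$ spread over many intervals.

Let $\Phi$ and $\varphi$ be the standard normal cdf and pdf, and put

$$G(s)=\Phi\left(\frac s2-\frac\epsilon s\right)-e^\epsilon\,\Phi\left(-\frac s2-\frac\epsilon s\right).$$

This is the maximum of $P_1(F)-e^\epsilon P_0(F)$ for $P_1=\mathcal N(s,1)$ and $P_0=\mathcal N(0,1)$, and a half-line attains it [5]. The function $G$ increases continuously and strictly from 0 to 1. Define $\mu$, $\Gamma$ and $N$ by

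$$G(\mu)=\delta,\qquad \Gamma^2=\frac1{\tau^2}+\left(\frac{2\ln T}{\pi C}\right)^2,\qquad N=\left(\frac{\Delta\Gamma}{\mu}\right)^2.$$

Limits refer to arbitrary sequences of parameters $(T,C,\tau,\Delta)$.

**Theorem 1.** *Fix $\epsilon>0$ and $\delta\in(0,1)$.*

*(a) If $\Delta/\tau\to\infty$, then $n^*\ge(1-o(1))\Delta^2/(\mu\tau)^2$.*

*(b) If $N\to\infty$ and $\max(T,C/\tau)\to\infty$, then $n^*\ge(1-o(1))N$.*

The attacker combines the reading of one interval with a Hilbert transform of the running totals. The rate limit bounds the noise in the first quantity, and the capacity bounds the noise in the second. The two noises are nearly orthogonal for every feasible trajectory, which is why squares add in $\Gamma^2$.

### 4.2 Matching Guarantees

The next lemma compares group noise with Gaussian noise. Its error terms do not depend on the number of coordinates. This matters because the series can be far longer than any polynomial in $n$.

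**Lemma 2.** *Let $S=(S_g)$ be a finite vector of independent group noises of orders $M_g\ge M$. Let $\alpha$ be a vector with $\sum_g\alpha_g^2/M_g\le\sigma^2$. For every $\epsilon>0$ and Borel set $F$, we have $P(S+\alpha\in F)\le e^\epsilon P(S\in F)+\delta$ with*

$$\delta=G(\sigma)+\frac{4e^\epsilon}{\sqrt M}.\tag{1}$$

*If $0<\rho<1$ and $M\ge2/\rho^2$, the same holds with*

$$\delta=G\left(\frac{\sqrt{\pi/2}}{1-\rho}\,\sigma\right)+2e^\epsilon\sqrt M\,e^{-\rho^2M/4}.\tag{2}$$

Together with the strategy of Section 5, this yields the main result.

**Theorem 2.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. If $N/\ln(2T)\to\infty$ and $\max(T,C/\tau)\to\infty$, then*

$$n^*=(1+o(1))\,\frac{\Delta^2}{\mu^2}\left(\frac1{\tau^2}+\frac{4\ln^2T}{\pi^2C^2}\right).$$

*Oblivious strategies that start half full attain this bound.*

Under these conditions, if $\ln T=o(C/\tau)$, the whole series costs asymptotically no more households than a single reading. If $\ln T$ is much larger than $C/\tau$, only the capacity matters.

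Our construction gives the households public roles. For fixed $C,\tau,\Delta$ and $T\to\infty$, they can instead all run one common strategy, as assumed in [20]; see the end of Appendix F.

We next state a guarantee that involves no limits.

**Theorem 3.** *Let $L=\lceil\log_2T\rceil$, let $M\ge1$ be an integer, and suppose that $n>(L+1)(M+3)$. There are oblivious strategies for which, for every $\epsilon>0$, the series is $(\epsilon,\delta)$-private with $\delta$ given by (1) and*

$$\sigma=\frac{\Delta}{\sqrt{n-(L+1)(M+3)}}\left(\frac1\tau+\frac{L+2}{C}\right).$$

*The same holds with (2) whenever $0<\rho<1$ and $M\ge2/\rho^2$.*

For small target values of $\delta$, formula (2) needs $M$ only of order $\epsilon+\ln(1/\delta)$.

When the cluster is small compared with $\ln T$, another term appears.

**Theorem 4.** *There is an absolute constant $\delta_0>0$ with the following property. Fix $\epsilon\in(0,1)$ and $\delta\in(0,\delta_0)$. For all $T\ge2$, $\Delta>0$ and $0<2\tau\le C$,*

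$$n^*=\Theta\left(1+\frac{\Delta^2}{\tau^2}+\frac{\Delta^2\ln^2T}{C^2}+\frac{\Delta\ln^{3/2}T}{C}\right),$$

*with constants that depend only on $\epsilon$ and $\delta$.*

If the capacity term dominates $N$, the last term has order $\sqrt{N\ln T}$. Hence the condition $N/\ln(2T)\to\infty$ in Theorem 2 cannot be replaced by $N\to\infty$.

## 5. CHARGING STRATEGY

The strategies add noise on many time scales. Fix integers $K\ge2$ and $L\ge0$ with $K^L\ge T$. *Layer* $j\in\{0,\dots,L\}$ cuts time into consecutive *cells* of $K^j$ intervals and joins these into *blocks* of $K$ cells. Blocks may extend past $T$.

A *pattern* is a vector $u\in\mathbb R^K$ with sum zero. To *play* $u$ in a block of layer $j$ means to charge $u_k/K^j$ in each interval of the $k$-th cell. The load then returns to its previous level at the end of the block. In between, it moves by at most the largest absolute partial sum of $u$.

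**Definition 3 (Dictionary).** *A dictionary is a probability distribution $P$ on finitely many patterns, each of positive probability. It has cost at most $\gamma$ if for every $k\in\{1,\dots,K\}$ there are coefficients $\lambda_u$ with*

$$\sum_u\lambda_uu=e_k-\tfrac1K\mathbf 1,\qquad\sum_u\frac{\lambda_u^2}{P(u)}\le\gamma^2.$$

Here $e_k$ is a unit vector and $\mathbf 1$ is the all-ones vector.

**Example 2.** *For $K=2$, the dictionary with the single pattern $(1,-1)$ has cost $1/2$. A household playing it charges at a constant rate and then returns the same energy.*

A *layered strategy* gives each layer $j$ an amplitude $a_j>0$ and a dictionary $P_j$. For each pattern $u$ of $P_j$, it appoints a group of some order $M_{j,u}$. A household may hold several memberships.

**Algorithm 1 (Layered charging, for one household).**

1. Start at load level $C/2$.
2. For each membership in a group $(j,u)$, draw a fresh share $\xi$ at the start of every block of layer $j$, according to Definition 1.
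3. Play $a_j\xi u$ in that block.
4. In each interval, charge the sum of the amounts from all memberships.

**Lemma 3.** *Suppose that $P_j$ has cost at most $\gamma_j$ and that $M_{j,u}\ge\max(M,\nu_jP_j(u))$ for numbers $\nu_j>0$. Put $\beta_j=1$ for $j<L$ and $\beta_L=K/(K-1)$. Then the series satisfies the guarantees of Lemma 2 with*

$$\sigma^2=\Delta^2\sum_{j=0}^L\frac{\beta_j^2\gamma_j^2}{\nu_ja_j^2}.$$

Theorems 3 and 4 use the dictionary of Example 2. The optimal constants require two others, defined for even $K$.

- The *fast dictionary* is uniform on the vectors in $\{-1,1\}^K$ with sum zero. It uses the full charging rate.
- The *slow dictionary* uses the full capacity. Draw $\lambda$ with density $1/(\lambda\ln K)$ on $[1/K,1]$. Let $x_1,\dots,x_{K-1}$ be a Markov chain of signs that starts uniformly and flips with probability $\lambda/(1+\lambda)$. Put $x_0=x_K=0$ and $u_k=x_k-x_{k-1}$.

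The slow dictionary borrows the classical explanation of $1/f$ noise as a mixture of relaxation processes [23].

**Lemma 4.** *The fast dictionary has cost at most 1. The slow dictionary has cost at most $\gamma_K$, where $\gamma_K^2=\pi^{-2}\ln^2K+O(\ln K)$.*

For Theorem 2, almost every household plays a fast pattern in layer 0 and a slow pattern in one higher layer. The fast pattern needs little capacity and the slow pattern needs little rate. One battery can therefore use nearly all of both resources.

## 6. COMPARISON WITH GIH CHARGING

GIH noise with parameters $k$ and $a$ is a sum of $k$ independent uniform variables on $[-a/k,a/k]$. Theorem 2 of [20] compares clusters with and without one household, including its battery. Part (a) below uses that notion of neighbors.

**Proposition 1.** *Fix $\epsilon>0$, $\delta\in(0,1)$ and $k$. Let $0<a\le\tau\le C/2$.*

*(a) Let $T=1$ and $\Delta/\tau\to\infty$. To hide the presence of a household, independent GIH noise needs at least $(3k-o(1))\Delta^2/(\mu\tau)^2$ households. With group noise, $(1+o(1))\Delta^2/(\mu\tau)^2$ suffice.*

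*(b) Fix $a,\tau,C,\Delta$ and let $T\to\infty$. If all households follow the conditional GIH density of [20, Lemma 1], privacy of the series requires $n=\Omega(T)$. In contrast, $n^*=\Theta(\ln^2T)$.*

Part (a) concerns the true privacy of GIH noise, so a finer analysis of that noise cannot close the gap. Part (b) does not contradict [20], whose theorem covers one interval. We do not analyze the trend-preserving algorithm of that paper.

## 7. CONCLUSIONS

Under the growth conditions of Theorem 2, we have determined how many independent batteries are needed to protect an event in a complete aggregated series, including the leading constant. Strategies that react to the household's own consumption cannot improve that constant.

The sharp result is asymptotic and keeps $\epsilon$ and $\delta$ fixed. Its dictionaries are large, so convergence may be slow. Theorem 3 applies at finite sizes, with larger constants. We report no experiments, and we do not treat storage losses, colluding households or coordinated batteries.

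## APPENDIX

### A. PROOF OF LEMMA 1

Write a group noise as $B+U_1+U_2+U_3$, where $B$ is a sum of $M-1$ signs and the $U_i$ are uniform. The triangular variable $U_1+U_2$ has the law of $s+u$, where $s$ is a fair sign and $u$ has conditional density $(1-su)/2$ on $[-1,1]$.

Put $r=(B+s)/M$. Exchangeability gives $\mathbb E[s\mid r]=r$. Hence $u$ has density $(1-ru)/2$ given $r$.

The sum of two independent uniform variables has density $(2-|z|)/4$. Given that their sum is $z$, each has mean $z/2$. Consequently $z=u+U_3$ has conditional density $(1-rz/2)(2-|z|)/4$. Setting $v=z/2$ proves the representation.

Since $\mathbb Ef'(x+U_1)=(f(x+1)-f(x-1))/2=\mathbb E[sf(x+s)]$, we get

$$\mathbb Ef'(S)=\mathbb E[sf(B+s+U_2+U_3)]=\mathbb E\left[r\int_{-1}^1(1-|v|)f(Mr+2v)\,dv\right]=\mathbb E[Wf(S)].$$

Also, $\mathbb E[W\mid r]=r\int(1-|v|)\,dv=r$. Finally,

$$\mathbb E[W^2\mid r]=r^2\int_{-1}^1\frac{1-|v|}{1-rv}\,dv=r^2\sum_{k\ge0}\frac{2r^{2k}}{(2k+1)(2k+2)}\le r^2+(2\ln2-1)r^4,$$

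and $2\ln2-1<0.4$. ∎

### B. PROOF OF THEOREM 1

Every subsequence in (b) has a further subsequence of one of two kinds. If $\tau\ln T/C\to0$, then $N\sim\Delta^2/(\mu\tau)^2$ and (b) follows from (a). Otherwise $C/\tau=O(\ln T)$, and the hypothesis forces $T\to\infty$. It suffices to treat (a) and this second kind.

**Step 1: Linear tests.** We construct a set $I$ of intervals, a number $\Gamma'$, and linear functionals $\ell_t$ on $\mathbb R^T$ for $t\in I$. They satisfy $\ell_t(e_t)=\Gamma'$ and, uniformly over feasible trajectories,

$$\frac1{|I|}\sum_{t\in I}\ell_t(b)^2\le1+o(1),\qquad\frac1{|I|}\sum_{t\in I}|\ell_t(b)|^3=O(1).\tag{3}$$

For (a), take $I=\{1\}$, $\ell_1(x)=x(1)/\tau$ and $\Gamma'=1/\tau$.

For (b), let $R=\lfloor T/\ln T\rfloor$, $Q=\lceil\ln^2T\rceil$ and $I=\{R+Q,\dots,T-R-Q\}$. Then $|I|\sim T$. Put $\kappa(0)=0$ and $\kappa(j)=(1-|j|/R)_+/j$ for $j\ne0$. Let $U$ be uniform on $\{-Q,\dots,Q\}$, and define the odd kernel $h(j)=\mathbb E\kappa(j-U)$. We have

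$$H:=\sum_{j\ge1}h(j)=\sum_{j\ge1}\kappa(j)P(-j<U\le j).$$

This lies between $\sum_{Q<j\le R}(1/j-1/R)$ and $\sum_{j\le R}1/j$, so $H\sim\ln T$.

Set $A=1/\tau$, $B=2H/(\pi C)$ and $\Gamma'=\sqrt{A^2+B^2}\sim\Gamma$. Define

$$\ell_t(x)=\frac1{\Gamma'}\left(A\,\frac{x(t)}\tau+B\,\frac2{\pi C}\sum_jh(j)\sum_{s=1}^{t+j}x(s)\right).$$

Then $\ell_t(e_t)=(A^2+B^2)/\Gamma'=\Gamma'$.

For a feasible trajectory, let $\tilde c=c-C/2$ on $\{0,\dots,T\}$ and $\tilde c=0$ elsewhere. Because $\sum_jh(j)=0$, for $t\in I$ we have

$$\ell_t(b)=\frac{Ay_t+Bz_t}{\Gamma'},\qquad y_t=\frac{b(t)}\tau,\qquad z_t=\frac2{\pi C}\sum_jh(j)\tilde c(t+j).$$

Here $|y_t|\le1$, and the last formula defines $z$ on all of $\mathbb Z$.

The discrete Hilbert transform, with kernel $1/j$ for $j\ne0$, has norm $\pi$ on $\ell^2(\mathbb Z)$ [16] and is bounded on $\ell^3(\mathbb Z)$ [22]. The numbers $(1-|j|/R)_+$ are the Fourier coefficients of the Fejér probability measure. The operator with kernel $\kappa$ is thus an average of modulated Hilbert transforms and obeys the same bounds.

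Averaging over $U$ contracts both norms. The first difference of the probability mass function of $U$ has $\ell^1$ norm $2/(2Q+1)\le1/Q$. With $|\tilde c|\le C/2$, we obtain

$$\|z\|_2\le\sqrt{T+1},\qquad\|z\|_3^3=O(T),\qquad\|z_{\cdot+1}-z\|_2\le\frac{\sqrt{T+1}}Q.$$

Summation by parts over $I=\{t_0,\dots,t_1\}$ gives

$$\tau\sum_{t\in I}y_tz_t=\tilde c(t_1)z_{t_1}-\tilde c(t_0-1)z_{t_0}-\sum_{t=t_0}^{t_1-1}\tilde c(t)(z_{t+1}-z_t).$$

By the Cauchy-Schwarz inequality and $C/\tau=O(\ln T)$,

$$\Bigl|\sum_{t\in I}y_tz_t\Bigr|\le\frac C\tau\left(\sqrt{T+1}+\frac{T+1}{2Q}\right)=o(T).$$

Expanding $\ell_t(b)^2$ proves the first part of (3). The second follows from $|\ell_t(b)|\le1+|z_t|$.

**Step 2: Choosing neighbors.** Let $N'=(\Delta\Gamma'/\mu)^2$, which tends to infinity. Suppose that along a subsequence privacy holds with $n\le\bar n:=\theta N'$, for a fixed $\theta\in(0,1)$.

Give households $2,\dots,n$ zero consumption. Choose $t$ uniformly from $I$. Independently, choose the consumption $d$ of household 1 uniformly from $\{0,\Delta\}^T$. Let $d^0$ and $d^1$ result from setting entry $t$ to $0$ and to $\Delta$. With expectations over the strategies only, define

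$$V_t=\sum_{i\ge2}\mathbb E\ell_t(b_i)^2,\qquad D_t=\sum_{i\ge2}\mathbb E|\ell_t(b_i)|^3,\qquad w(t,d)=\mathbb E[\ell_t(b_1)^2\mid d].$$

The average of $w(t,d^0)+w(t,d^1)$ over $(t,d)$ is twice that of $w(t,d)$. Thus (3) shows that

$$\frac{V_t}{\bar n}+\bar n^{-1/4}\left(\frac{D_t}{\bar n}+w(t,d^0)+w(t,d^1)\right)$$

has average at most $1+o(1)$. Fix a pair $(t,d)$ at which it is at most its average. Then $V_t\le\bar V$ for some $\bar V\sim\bar n$. Furthermore, $D_t=O(\bar n^{5/4})$, and both values of $w$ are $O(\bar n^{1/4})$.

**Step 3: The attack.** The attacker computes

$$Y=\frac{\ell_t(X)-\ell_t(d^0)-\sum_{i\ge2}\mathbb E\ell_t(b_i)+Z}{\sqrt{\bar V}},$$

where $Z$ is an independent centered Gaussian of variance $\bar V-\sum_{i\ge2}\operatorname{Var}\ell_t(b_i)$.

Under either neighbor, $\ell_t(b_1)/\sqrt{\bar V}$ tends to zero in $L^2$. The other households are independent and have the same law under both neighbors. Since $D_t/\bar V^{3/2}\to0$, Lyapunov's central limit theorem applies. So $Y$ converges in law to $\mathcal N(0,1)$ under $d^0$.

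Under $d^1$ there is the additional shift $\Delta\Gamma'/\sqrt{\bar V}\to\mu/\sqrt\theta$. Privacy is preserved by post-processing. Applying it to the optimal half-line gives $\delta\ge G(\mu/\sqrt\theta)>\delta$, a contradiction. ∎

### C. PROOF OF LEMMA 2

The case $\alpha=0$ is trivial. As $G$ is increasing, we may assume $\sigma^2=\sum_g\alpha_g^2/M_g>0$. Realize the coordinates independently as in Lemma 1, and put $\mathcal W=\sum_g\alpha_gW_g$. Let $Z$ be standard normal.

**Step 1: From weights to privacy.** Suppose that $s,\kappa>0$ satisfy

$$\mathbb E(\mathcal W-x)_+\le\mathbb E(sZ-x)_++\kappa\quad\text{for all real }x.\tag{4}$$

We show that the conclusion holds with $\delta=G(s)+e^\epsilon\zeta$, where $\zeta=\sqrt{2\pi}\,\kappa/s$.

Let $f$ be smooth with values in $(0,1)$, and put $p(\theta)=\mathbb Ef(S+\theta\alpha)$. Applying Lemma 1 to each coordinate gives, for every $x$,

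$$p'(\theta)=\mathbb E[\mathcal Wf(S+\theta\alpha)]\le xp(\theta)+\mathbb E(\mathcal W-x)_+.$$

Choose $x=s\Phi^{-1}(1-p(\theta))$. Then (4) yields $p'\le sJ(p)+\kappa$, where $J=\varphi\circ\Phi^{-1}$.

The function $J$ is concave, since $J'=-\Phi^{-1}$, and $J(1/2)=1/\sqrt{2\pi}$. Hence $q=(p+\zeta/2)/(1+\zeta)$ satisfies

$$q'\le s\,\frac{J(p)+\zeta J(1/2)}{1+\zeta}\le sJ(q).$$

This means $(\Phi^{-1}(q))'\le s$. Therefore

$$q(1)\le\Phi\bigl(\Phi^{-1}(q(0))+s\bigr)\le e^\epsilon q(0)+G(s).$$

Multiplying by $1+\zeta$ and using $G\le1$, we obtain

$$p(1)\le e^\epsilon p(0)+G(s)+\zeta\,\frac{e^\epsilon+1}2\le e^\epsilon p(0)+G(s)+e^\epsilon\zeta.$$

Such functions $f$ approximate any Borel indicator in $L^1$ of the sum of the two laws. This proves the claim.

**Step 2: Formula (1).** Write $\mathcal W=Y+D$ with $Y=\sum_g\alpha_gr_g$. The variable $Y$ is a weighted sum of independent signs. It has variance $\sigma^2$, and each coefficient has absolute value $|\alpha_g|/M_g\le\sigma/\sqrt M$.

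Goldstein [15] proves that a sum of independent centered variables $Y_i$ with total variance $\sigma^2$ has Wasserstein-1 distance at most $\sigma^{-2}\sum_i\mathbb E|Y_i|^3$ from $\sigma Z$. For $Y$, this bound is at most $\sigma/\sqrt M$.

The terms $W_g-r_g$ are independent and centered. By Lemma 1, their second moments are at most $0.4\,\mathbb Er_g^4\le1.2/M_g^2$. Thus $\mathbb ED^2\le1.2\sigma^2/M$, and

$$\mathbb ED_+=\tfrac12\mathbb E|D|\le0.55\,\sigma/\sqrt M.$$

Since $y\mapsto(y-x)_+$ is 1-Lipschitz and $(Y+D-x)_+\le(Y-x)_++D_+$, condition (4) holds with $s=\sigma$ and $\kappa=1.55\sigma/\sqrt M$. This gives $\zeta<4/\sqrt M$.

**Step 3: Formula (2).** Now take $Y=\sum_g\alpha_gW_g\mathbf 1_{\{|r_g|\le\rho\}}$ and $D=\mathcal W-Y$. We use the convex order: one variable is below another if every convex function has no larger expectation under it.

The law of $(r,v)$ is invariant under $(r,v)\mapsto(-r,-v)$. Given the unordered pair $\{\pm(r,v)\}$, the variable $W\mathbf 1_{\{|r|\le\rho\}}$ is a fair sign times a number of size at most $|r|/(1-\rho)$. It is therefore below $r/(1-\rho)$ in convex order.

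A fair sign has the law of $\mathbb E[\sqrt{\pi/2}\,Z\mid\operatorname{sign}Z]$, so it is below $\sqrt{\pi/2}\,Z$ by Jensen's inequality. Convex order is preserved by scaling and by independent sums. Hence $Y$ is below $sZ$ with $s=\sqrt{\pi/2}\,\sigma/(1-\rho)$.

The terms of $D$ are independent and centered by symmetry. Lemma 1 and Hoeffding's inequality give

$$\mathbb ED^2\le\sum_g2.8\,\alpha_g^2e^{-\rho^2M_g/2}\le2.8\,\sigma^2Me^{-\rho^2M/2},$$

because $me^{-\rho^2m/2}$ decreases for $m\ge2/\rho^2$. So (4) holds with $\kappa=\frac12\sigma\sqrt{2.8M}\,e^{-\rho^2M/4}$. Then $\zeta=2(1-\rho)\kappa/\sigma\le2\sqrt Me^{-\rho^2M/4}$. ∎

### D. PROOF OF LEMMA 3

Index the group noises by triples $g=(j,u,\text{block})$, using the blocks that meet $[1,T]$. They are independent. The total charged series is $\mathcal AS$, where column $g$ of the matrix $\mathcal A$ is the result of playing $a_ju$ in that block, restricted to $[1,T]$.

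Let $\Pi_j$ replace a sequence by its averages over the cells of layer $j$. Fix $t\le T$. Because $[1,T]$ lies in the first cell of layer $L$, we have $\Pi_{L+1}e_t=\Pi_Le_t/K$ on $[1,T]$. Telescoping yields

$$e_t=\sum_{j=0}^L\beta_j(\Pi_j-\Pi_{j+1})e_t\quad\text{on }[1,T].$$

If $t$ lies in the $k$-th cell of its block in layer $j$, then $(\Pi_j-\Pi_{j+1})e_t$ is the result of playing $e_k-\mathbf 1/K$ in that block. Take the coefficients $\lambda_u$ from Definition 3. Set $\alpha_g^{(t)}=\beta_j\lambda_u/a_j$ for this block and $\alpha_g^{(t)}=0$ for the other blocks. Then

$$\mathcal A\alpha^{(t)}=e_t,\qquad\sum_g\frac{(\alpha_g^{(t)})^2}{M_g}\le\sum_j\frac{\beta_j^2\gamma_j^2}{\nu_ja_j^2}=\frac{\sigma^2}{\Delta^2}.$$

Let two neighbors differ by $w$, with $\|w\|_1\le\Delta$, and put $\alpha=\sum_tw_t\alpha^{(t)}$. Then $\mathcal A\alpha=w$. The triangle inequality gives $\sum_g\alpha_g^2/M_g\le\sigma^2$. The two outputs are the images of $S$ and $S+\alpha$ under the same affine map, so Lemma 2 applies. ∎

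### E. PROOF OF LEMMA 4

**Fast dictionary.** For $k\ne l$, we have $\mathbb E[u_ku_l]=-1/(K-1)$. Hence $\lambda_u=P(u)u_k(K-1)/K$ satisfies $\sum_u\lambda_uu=e_k-\mathbf 1/K$. Also, $\sum_u\lambda_u^2/P(u)=((K-1)/K)^2\le1$.

**Slow dictionary.** Fix $k$. Let $y=e_k-\mathbf 1/K$, and let $s_l=y_1+\dots+y_l$ for $1\le l<K$. A pattern is determined by its partial sums, so it suffices to represent $s$ by the vectors $x=(x_1,\dots,x_{K-1})$. We will show that

$$\langle z,s\rangle^2\le\gamma_K^2\,\mathbb E\langle z,x\rangle^2\quad\text{for all }z\in\mathbb R^{K-1}.\tag{5}$$

This suffices. By (5), the map $\langle z,x\rangle\mapsto\langle z,s\rangle$ is a well-defined functional of norm at most $\gamma_K$ on a subspace of $L^2(P)$. It is represented by some $\psi$ with $\mathbb E\psi^2\le\gamma_K^2$ and $\mathbb E[\psi x]=s$. We then take $\lambda_u=P(u)\psi(u)$.

Given $\lambda$, the chain has correlation $((1-\lambda)/(1+\lambda))^{|l|}$ at lag $l$. Write $q=\sin(|\omega|/2)$ for $0<|\omega|\le\pi$. The spectral density with respect to $d\omega/2\pi$ is the Poisson kernel $\lambda/(\lambda^2(1-q^2)+q^2)$. Averaging over $\lambda$ gives a density

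$$f(\omega)\ge\frac1{\ln K}\int_{1/K}^1\frac{d\lambda}{\lambda^2+q^2}=\frac{\vartheta(q)}{q\ln K},\qquad\vartheta(q)=\arctan\frac1q-\arctan\frac1{Kq}.$$

Extend all vectors by zero, and write $\hat z(\omega)=\sum_lz_le^{il\omega}$. Then $\mathbb E\langle z,x\rangle^2=\int|\hat z|^2f\,d\omega/2\pi$ and $|\hat s|=|\hat y|/(2q)$. By Parseval's identity and the Cauchy-Schwarz inequality, (5) holds with the constant

$$\int_{-\pi}^\pi\frac{|\hat s|^2}{f}\,\frac{d\omega}{2\pi}\le\frac{\ln K}{4\pi}\int_0^\pi\frac{|\hat y|^2}{q\,\vartheta(q)}\,d\omega.\tag{6}$$

We have $\hat y=K^{-1}\sum_{l=1}^K(e^{ik\omega}-e^{il\omega})$. Bounding each difference gives $|\hat y|\le2Kq$. Summing the geometric series gives $|\hat y|\le1+1/(Kq)$. In addition,

$$\vartheta(q)=\arctan\frac{(K-1)q}{Kq^2+1}\ge\frac{\min(1,Kq)}8,\qquad\vartheta(q)\ge\frac\pi2-q-\frac1{Kq}.$$

Where $q\le1/K$, the last integrand in (6) is at most $32K$, and $\omega\le\pi/K$. This range contributes $O(1)$ to the integral.

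Where $q>1/K$, we have $\omega>2/K$ and

$$\frac{|\hat y|^2}{\vartheta(q)}\le\frac2\pi+O\left(q+\frac1{Kq}\right).$$

Using $q\ge\omega/\pi$, the error term contributes $O(1)$. For the main term,

$$\int_{2/K}^\pi\frac{d\omega}q=2\ln\cot\frac1{2K}\le2\ln(2K).$$

So (6) is at most $\pi^{-2}\ln^2K+O(\ln K)$, uniformly in $k$. ∎

### F. PROOF OF THEOREM 2

The lower bound is Theorem 1(b). For the upper bound, we first reduce to the case $C/\tau\to\infty$.

Replace $\tau$ by $\tau'=\min(\tau,C/\sqrt{\ln T})$, with $\tau'=\tau$ if $T=1$. This only restricts the strategies, and $C/\tau'\to\infty$. It increases $\Gamma^2$ by at most $\ln T/C^2$. Since $\Gamma^2\ge4\ln T/(\pi\tau C)$ and $\Gamma^2\ge4\ln^2T/(\pi C)^2$, the relative increase is at most

$$\min\left(\frac{\pi\tau}{4C},\frac{\pi^2}{4\ln T}\right)\to0.$$

We may thus assume $C/\tau\to\infty$. Fix $\theta>0$. We show that $n=\lceil(1+\theta)N\rceil$ eventually suffices.

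**Parameters.** Fix $\eta\in(0,1/4)$ and an even $K$, both to be chosen in terms of $\theta$. Let $L=\max(1,\lceil\log_KT\rceil)$. Layer 0 uses the fast dictionary with $a_0=(1-\eta)\tau$ and $p_0=1$. Layers $j=1,\dots,L$ use the slow dictionary with

$$a_j=\min\left(\frac{(1-\eta)C}2,\frac{\eta\tau K^j}2\right),\qquad p_j=\eta2^{-j}+\frac{1-\eta}L.$$

Group $(j,u)$ gets $\lfloor np_jP_j(u)\rfloor$ members. As $\sum_{j\ge1}p_j\le1$, we can give each household at most one fast and one slow membership.

The hypothesis implies $n/L\to\infty$, and the dictionaries are fixed. Hence the least group order $M$ tends to infinity. Eventually Lemma 3 applies with $\nu_j=(1-\eta)np_j$.

**Feasibility.** Fast patterns have entries of size 1 and partial sums of size at most $K/2$. Slow patterns have entries of size at most 2 and partial sums of size at most 1. The rate is therefore at most $a_0+2a_j/K^j\le\tau$. The load differs from $C/2$ by at most $K\tau/2+(1-\eta)C/2$. This is at most $C/2$ once $C/\tau\ge K/\eta$.

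**Privacy.** For $j\ge1$,

$$\frac1{p_ja_j^2}\le\frac{4L}{(1-\eta)^3C^2}+\frac4{\eta^3\tau^2}\left(\frac2{K^2}\right)^j.$$

Lemma 3 then gives

$$\frac{n\sigma^2}{\Delta^2}\le\frac1{(1-\eta)^3\tau^2}+\frac{\gamma_K^2}{1-\eta}\left(\frac K{K-1}\right)^2\left(\frac{4L^2}{(1-\eta)^3C^2}+\frac{16}{\eta^3K^2\tau^2}\right).$$

From $L\le1+\ln T/\ln K$ and $C/\tau\to\infty$, we get

$$\frac{2L}C\le\frac\pi{\ln K}\cdot\frac{2\ln T}{\pi C}+o(\Gamma).$$

With Lemma 4, it follows that

$$\limsup\frac{n\sigma^2}{\Delta^2\Gamma^2}\le\frac{1+O(1/\ln K)}{(1-\eta)^4}+O\left(\frac{\ln^2K}{\eta^3K^2}\right),$$

where the implied constants are absolute. Choose $\eta$ small and then $K$ large, so that the right side is below $1+\theta$. Then $\limsup\sigma<\mu$. Since $M\to\infty$, the value in (1) is eventually below $G(\mu)=\delta$. ∎

**One common strategy.** Fix $C,\tau,\Delta$ and let $T\to\infty$. Each household can draw its fast and slow groups itself, with probabilities $p_jP_j(u)$. With the leftover probability it joins no slow group. It uses uniform shares with probability $\eta$ and signs otherwise.

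There are $O(L)$ groups, each of expected size $\Omega(n/L)=\Omega(L)$. By the Chernoff and union bounds, with probability $1-o(1)$ every group has at least three uniform members and at least $(1-2\eta)np_jP_j(u)$ sign members. Condition on such an assignment. Surplus uniform members only add independent noise, so the proof applies with $\nu_j=(1-2\eta)np_j$. The other assignments remain feasible and add $o(1)$ to $\delta$.

### G. PROOF OF THEOREM 3

Use $K=2$, the dictionary of Example 2, and $a_j=\min(2^j\tau,C/2)$. Each household gets at most one membership, so the strategy is feasible. Put $w_j=\beta_j/(2a_j)$. From $1/a_j\le2^{-j}/\tau+2/C$, we get

$$\Lambda:=\sum_{j=0}^Lw_j\le\frac1\tau+\frac{L+2}C.$$

Let $n'=n-(L+1)(M+3)$ and $\nu_j=n'w_j/\Lambda$. Give layer $j$ a group of order $M+\lceil\nu_j\rceil$. This uses at most $n'+(L+1)(M+3)=n$ households. Since $\sum_jw_j^2/\nu_j=\Lambda^2/n'$, Lemma 3 proves the claim. ∎

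### H. PROOF OF THEOREM 4

**Lower bound.** Clearly $n^*\ge1$. Suppose that $n^*/N\to0$ along some sequence, so that $N\to\infty$. If $T$ is unbounded, a subsequence contradicts Theorem 1(b). If $T$ is bounded, then $C\ge2\tau$ gives $N=O(\Delta^2/\tau^2)$, contradicting Theorem 1(a). Hence $n^*=\Omega(N)$.

For the last term, we use [4, Theorem 1]. For fixed $\epsilon\in(0,1)$ and fixed $\delta>0$ below an absolute constant, it states the following. Every $(\epsilon,\delta)$-private mechanism for the prefix sums of $x\in\{0,1\}^T$, even an offline one, has expected maximum error $\Omega(\ln^{3/2}T)$ on some input. Neighbors there differ in one bit.

Give household 1 the consumption $\Delta x$ and the others zero. The prefix sums of $X/\Delta$ form such a mechanism, with error at most $nC/\Delta$. So $n^*=\Omega(\Delta\ln^{3/2}T/C)$ for large $T$. For bounded $T$, this term is already $O(1+N)$.

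**Upper bound.** Fix an integer $M$ with $4e^\epsilon/\sqrt M\le\delta/2$. Use $K=2$, $L=\lceil\log_2T\rceil$ and the dictionary of Example 2. Layer $j$ is served by $n_j$ households. Each of them holds $M+2$ memberships of amplitude $a_j=A_j/(M+2)$. The group then has order at least $\nu_j=n_jM$. Put $r=\lceil n/(L+1)\rceil$ and $q=\lceil r(L+1)/n\rceil$.

- If $2^{j/2}\tau\le C$, take $n_j=n$ and $A_j=2^{j/2}\tau/16$. By geometric summation, these layers move the load by at most $C/4$ and use rate at most $\tau/4$.
- Otherwise, take $n_j=r$ and $A_j=C/(8q)$. Assign households cyclically, so that each serves at most $q$ such layers. These layers move the load by at most $C/8$. They use rate at most $\sum_j2^{-j/2}\tau/8\le\tau/2$.

The strategy is thus feasible. If $n\ge L+1$, then $q\le2$. If $n<L+1$, then $r=1$ and $q\le2(L+1)/n$. In both cases Lemma 3 gives

$$\sigma^2=O\left(\frac{\Delta^2}{n\tau^2}+\frac{\Delta^2(L+1)q^2}{rC^2}\right)=O\left(\frac{\Delta^2}{n\tau^2}+\frac{\Delta^2L^2}{nC^2}+\frac{\Delta^2L^3}{n^2C^2}\right).$$

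If $n$ is a sufficiently large multiple of the claimed expression, then $G(\sigma)\le\delta/2$. Formula (1) completes the proof. ∎

### I. PROOF OF PROPOSITION 1

**(a)** GIH noise has variance at most $\tau^2/(3k)$. Suppose that along a subsequence $n\le3k\theta\Delta^2/(\mu\tau)^2$, for a fixed $\theta\in(0,1)$. Let the household in question consume $\Delta$.

Add an independent Gaussian that raises the noise variance of the other households to $\theta\Delta^2/\mu^2$. Every household's noise is bounded by $\tau=o(\Delta)$. After centering and scaling, the two outputs therefore converge to $\mathcal N(0,1)$ and $\mathcal N(\mu/\sqrt\theta,1)$. As in Appendix B, this contradicts privacy.

For the upper bound, start at $C/2$. Let four households charge a uniform amount in $[-\tau,\tau]$, and let the others charge $\pm\tau$ with equal probability. Whichever household is removed, the remaining noise contains $\tau$ times a group noise of order $n-4$ as an independent summand.

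The removed household contributes an independent shift of size at most $\Delta+\tau$. Condition on this shift, apply (1) in both directions with $\sigma=(\Delta+\tau)/(\tau\sqrt{n-4})$, and average. This shows that $(1+o(1))\Delta^2/(\mu\tau)^2$ households suffice.

**(b)** The load level is an oblivious Markov chain on $[0,C]$. Its transition density is at least the GIH density for every step that stays in $[0,C]$. It is thus bounded below by a positive constant for such steps of length at most $a/2$. A fixed power of the kernel then has a density bounded below on $[0,C]^2$. By this Doeblin condition, $|\operatorname{Cov}(c(s),c(t))|$ decays geometrically in $|s-t|$, for any initial law.

Let $m=\lfloor T/2\rfloor$. Average the running totals of $X$ over the intervals $m+1,\dots,2m$, and subtract their average over $1,\dots,m$. The initial load levels cancel, and the statistic has variance $O(n/T)$. Adding $\Delta$ to one consumption in interval $m+1$ shifts it by $\Delta$.

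If $n=o(T)$ along a subsequence, Chebyshev's inequality yields an event whose probability tends to 1 under one neighbor and to 0 under the other. This contradicts $\delta<1$. The statement about $n^*$ follows from Theorem 2. ∎
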